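# The Memory Requirement of Streaming Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits are needed to recover the communities of a stochastic block model with $n$ nodes and degrees of order $f$, when the columns of the adjacency matrix are read once. Yun, Lelarge and Proutiere showed that $\omega(n\log n/\min\{f,n^{1/3}\})$ bits suffice, and asked for the optimal requirement. For $\log n\lesssim f\le n^{1-\Omega(1)}$, we show that the threshold is $n/f$. With $\omega(n/f)$ bits, a polynomial-time algorithm labels almost every node correctly as soon as its column arrives. With $o(n/f)$ bits, even algorithms that postpone their decisions do no better than looking at degrees. For algorithms that decide on arrival, we also find the exact constant: an error rate $\epsilon$ with $(\log n)/f\le\epsilon=o(1)$ costs $(1+o(1))\,n\log_2(1/\epsilon)/(\Lambda f)$ bits, where $\Lambda$ is given by a variational formula. The constant comes from a simpler problem, which we solve first: classifying one node from a compressed description of the other labels.

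## 1 Introduction

Community detection is the task of splitting a network into groups of nodes that are better connected to each other than to the rest. Its usual testing ground is the Stochastic Block Model (SBM) [9], where two nodes are joined with probability $p=af/n$ within a cluster and $q=bf/n$ across clusters. If the whole graph can be stored, the problem is well understood. The fraction of errors can be made to vanish exactly when $f\to\infty$ [20], and exact recovery is governed by the Chernoff–Hellinger divergence [1].

Yun, Lelarge and Proutiere [19] considered graphs that are too large to store and whose adjacency columns arrive one at a time. Their online algorithm is asymptotically accurate with
$$\omega\Big(\frac{n\log n}{\min\{f,n^{1/3}\}}\Big)$$
bits [19, Theorem 7]. This is sublinear only if $f\gg\log n$, and it never falls below $n^{2/3}$. They gave no lower bound on memory and left the optimal requirement open. We know of no later improvement in their model.

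We show that $\omega(n/f+n\log n/f^2)$ bits suffice. This removes the $n^{2/3}$ barrier and is sublinear as soon as $f\gg\sqrt{\log n}$. When $f=\Omega(\log n)$, it also removes the logarithmic factor, and we prove a matching lower bound of order $n/f$. For algorithms that label each node on arrival, we determine the memory up to a factor $1+o(1)$. For instance, with two clusters of equal size and $q<p\le 3q$, an error rate $\epsilon$ with $(\log n)/f\le\epsilon=o(1)$ costs
$$(1+o(1))\,\frac{2(p+q)}{(p-q)^2}\,\log_2\frac1\epsilon\quad\text{bits.}$$

The building block is the classification of one node from its column and a short description of the other labels. The obvious description, the exact labels of some fixed nodes, turns out to be wasteful. It is better to store pointers to groups of nodes whose composition happens to be unbalanced.

This building block is a testing problem under a communication constraint, in the tradition of Ahlswede and Csiszár [2]. Describing data by the index of an unusual sample appears in [8], and related bounds on what a classifier must remember appear in [6]. Our lower bounds use four known ideas: pinning [13, 17], reverse hypercontractivity as a tool for converses [12, 14], the entropic form of hypercontractivity [3, 15], and step-by-step comparison with an unstructured stream [10]. Our algorithm starts from the indirect edges of [19].

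Other work on streaming addresses different questions. Wu et al. [18] restrict the locality of updates in a growing graph. Neumann and Miettinen [16] recover planted bipartite clusters and prove a space lower bound of the order of their output. Garg et al. [7] prove memory lower bounds for detecting planted bicliques and sparse signals.

## 2 Models and Problem Formulation

Fix $K\ge2$, constants $a>b>0$, and a probability vector $\alpha$ with $0<\alpha_1\le\dots\le\alpha_K$. The nodes of $V=\{1,\dots,n\}$ receive independent labels $\sigma_v$ with law $\alpha$. Put $\rho=f/n$, $\lambda_{kk}=a$, and $\lambda_{k\ell}=b$ for $k\ne\ell$. The matrix $A$ is symmetric with zero diagonal. Given $\sigma$, its entries above the diagonal are independent, with $A_{uv}\sim\mathrm{Ber}(\rho\lambda_{\sigma_u\sigma_v})$. Thus $p=a\rho$ and $q=b\rho$. We assume that $f\to\infty$ and that $f\le n^{1-\eta}$ for a fixed $\eta>0$.

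The error of an estimate $\hat\sigma$ is
$$\varepsilon=\min_\pi\frac1n\big|\{v:\pi(\hat\sigma_v)\ne\sigma_v\}\big|,$$
where $\pi$ ranges over the permutations of the labels. An algorithm is *asymptotically accurate* if $\mathbb E\varepsilon\to0$.

Two conventions differ from [19]. Our algorithms are given $a,b,\alpha,f$, whereas theirs use only $p$ and $K$. Also, the cluster sizes in [19] are fixed; see Remark 9.

Logarithms are natural unless indicated, and $D$ is the relative entropy. All statements are for large $n$. Constants $c,C>0$ may depend on the fixed parameters and may change from line to line.

**Problem 1. Classification with compressed information.** The labels $\sigma\sim\alpha^{\otimes N}$ of $N$ nodes are summarized by a possibly randomized message $Z$. A new node has a label $\kappa\sim\alpha$, independent of $(Z,\sigma)$. Given $(Z,\sigma,\kappa)$, its column $X$ has independent entries $X_u\sim\mathrm{Ber}(\rho\lambda_{\kappa\sigma_u})$. The goal is to estimate $\kappa$ from $(Z,X)$.

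**Problem 2. Clustering in one pass with $M$ bits.** The nodes arrive in a uniformly random order $v_1,\dots,v_n$. At time $t$ the algorithm receives $v_t$ and the column $A_{v_t}$. It updates a state $S_t\in\{0,1\}^M$, where $M\ge1$, and may write labels on a write-only tape. Each node is labelled once. The algorithm must keep track of its output: the set $L_t$ of nodes labelled by time $t$ is determined by $t$, $S_t$, the arrival order and the random bits. This includes both streaming algorithms of [19]. An algorithm is *strictly online* if $L_t=\{v_1,\dots,v_t\}$.

Our lower bounds allow a free clock, free random bits and unlimited computation within a step. Our upper bounds count all working space and scan each column once.

## 3 Classification with Compressed Information

For a probability vector $\mu$ on the labels, let $\lambda_k(\mu)=b+(a-b)\mu(k)$. A *design* is a finite family $(w_j,\mu_j)$ of positive weights and probability vectors. Its *cost* is $\sum_jw_jD(\mu_j\|\alpha)$. Its ability to separate labels $k$ and $\ell$ is measured by the divergence of [1]:
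$$\mathrm{CH}_{k\ell}=\max_{0\le\theta\le1}\sum_jw_j\Big[\theta\lambda_k(\mu_j)+(1-\theta)\lambda_\ell(\mu_j)-\lambda_k(\mu_j)^\theta\lambda_\ell(\mu_j)^{1-\theta}\Big].$$
Define
$$\Lambda=\sup\Big\{\min_{k\ne\ell}\mathrm{CH}_{k\ell}:\ \text{designs of cost at most }1\Big\}.$$

**Proposition 1.** *We have $\Lambda>0$, and $\Lambda<\infty$ if and only if two of the $\alpha_k$ are equal. If $K=2$, $\alpha_1=\alpha_2$ and $a\le3b$, then*
$$\Lambda=\frac{(a-b)^2}{2(a+b)}.$$

The case $\Lambda=\infty$ is the easy one. A node with label $k$ has degree close to $f\lambda_k(\alpha)$, so if all sizes differ, one counter identifies its cluster.

### 3.1 Necessary Conditions

The next theorem holds for every message, including those that encode correlations or parities of the labels.

**Theorem 2.** *Assume $\Lambda<\infty$. If $Z$ takes at most $e^h$ values, every estimator $\hat\kappa(Z,X)$ satisfies*
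$$\mathbb P(\hat\kappa\ne\kappa)\ge\exp\Big(-\Lambda h\rho-C\big(1+\sqrt{h\rho}+h\rho^{3/2}\big)\Big).$$

### 3.2 Algorithms

Fix $0<\Lambda'<\Lambda$. By scaling and continuity, there is a design with rational $\mu_j$, cost strictly below 1, and $\min_{k\neq\ell}\mathrm{CH}_{k\ell}>\Lambda'$. Let $h=M\log2$. Let $m$ be a large constant integer such that every $m\mu_j$ has integer entries, and put
$$\ell_j=\Big\lceil\log_2\big(m(m+1)^Ke^{mD(\mu_j\|\alpha)}\big)\Big\rceil.$$
A *group* is a run of $m$ consecutive nodes, and a *block of kind $j$* is a run of $2^{\ell_j}$ groups. The *pool* $R$ consists of $\lfloor w_jh/m\rfloor$ blocks of each kind $j$, all disjoint.

> **Algorithm 1 (Pointers).** The input is an estimate $\tilde\sigma$ of the labels in $R$. In each block of kind $j$, store the index of the first group on which $\tilde\sigma$ has empirical distribution $\mu_j$, or index 1 if there is none. Let $Y_j$ be the union of the selected groups of kind $j$.

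> **Algorithm 2 (Counting test).** Count the neighbours $e_j$ of the new node in each $Y_j$. Output a label $k$ that maximizes
> $$\mathrm{score}_k=\sum_j\big[e_j\log\lambda_k(\mu_j)-w_jh\rho\,\lambda_k(\mu_j)\big].$$

**Theorem 3.** *There are constants $m,\zeta,\delta,c,C>0$ such that the following holds for $C\le M\le n/C$. The pool has $\Theta(M)$ nodes, and at most $n/4$. The pointers occupy at most $(1-\zeta)M$ bits. For all $\sigma_R$ outside a set of probability $Ce^{-cM}$, and all $\tilde\sigma$ with at most $\delta|R|$ errors, Algorithm 2 misclassifies a new node of any given label with probability at most $K2^{-\Lambda'M\rho}$.*

So when $\Lambda<\infty$ and $1/\rho\ll M\ll n$, the optimal error in Problem 1 with $N=n$ and $M$ bits is $2^{-(\Lambda+o(1))M\rho}$.

For two equal clusters, storing exact labels corresponds to the design made of the two point masses, whose value is $(\sqrt a-\sqrt b)^2/(2\log 2)$. When $a\le3b$, that design needs between 29% and 39% more memory than the optimum.

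## 4 Clustering in One Pass with Limited Memory

### 4.1 Necessary Conditions

Let $m_k=|\{\ell:\alpha_\ell=\alpha_k\}|$ and $\alpha^*=\sum_k\alpha_k/m_k$. Guessing from the degree alone takes $O(\log n)$ bits and has error $1-\alpha^*+o(1)$. For equal sizes this is $1-1/K+o(1)$, the error of a random guess. With $o(n/f)$ bits nothing better is possible, however long decisions are postponed.

**Theorem 4.** *Every algorithm with $M$ bits satisfies $\mathbb E\varepsilon\ge1-\alpha^*-C(M\rho)^{1/4}$.*

For strictly online algorithms, the exponent of Theorem 2 carries over to the stream.

**Theorem 5.** *Assume $\Lambda<\infty$. Every strictly online algorithm with $M$ bits satisfies*
$$\mathbb E\varepsilon\ge2^{-\Lambda M\rho-C\sqrt{M\rho}-C}-CM/n.$$

### 4.2 Algorithms

The algorithm of [19] stores blocks of columns throughout the stream. Ours watches a few fixed rows during a short training period and then keeps only the pointers.

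Take a large constant $d$ and then a small constant $\gamma$. Build the pool $R$ of Theorem 3 for $M_1=\min\{M,\lfloor n/C\rfloor\}$ bits. Let
$$s=\big\lfloor\gamma\min\{M/\log n,\,1/\rho\}\big\rfloor,\qquad T=\big\lceil d/(s\rho^2)\big\rceil,\qquad \Gamma_{k\ell}=\sum_j\alpha_j\lambda_{jk}\lambda_{j\ell}.$$
The *seeds* $R_0$ are the first $s$ rows, and the pool comes directly after them. A column is *outer* if its node is not in $R_0\cup R$. Training uses outer columns only.

> **Algorithm 3 (Streaming).** Nodes that arrive during Steps 1 and 2 receive label 1.
>
> 1. *Seeds.* Read a $\mathrm{Poisson}(T)$ number of outer columns, stopping at $2T$. Join two seeds if they are the only two seed neighbours of one of these columns. Cluster this graph with Algorithm 4 (Appendix A).
> 2. *Pool.* Split the blocks into a bounded number of batches of at most $\gamma M$ nodes. For each batch in turn:
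>    - Read $T$ new outer columns. For $u$ in the batch, let $F_{uk}$ count those that are adjacent to $u$ and have exactly one seed neighbour, whose estimated label is $k$. Cap the counters at $\lceil2a^2d\rceil$.
>    - Let $\tilde\sigma_u$ be the label $i$ minimizing $\sum_k(F_{uk}/d-\alpha_k\Gamma_{ki})^2$.
>    - Apply Algorithm 1 to the batch, and erase its counters and estimates.
> 3. *Classification.* Label each later node on arrival with Algorithm 2.

**Theorem 6.** *Let $0<\Lambda'<\Lambda$ and $M\ge n/f$. Algorithm 3 is strictly online, runs in polynomial time, uses at most $M$ bits, and satisfies*
$$\mathbb E\varepsilon\le K\,2^{-\Lambda'M\rho}+C\Big(\frac{n\log n}{Mf^2}+\frac1f\Big).$$
*In particular, it is asymptotically accurate when $M=\omega(n/f+n\log n/f^2)$.*

Storing the output gives an accurate offline algorithm with $O(n)$ bits whenever $f\gg\sqrt{\log n}$. The corresponding condition in [19, Theorem 6] is $f\gg\log n$.

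Theorems 4–6 combine into our main result.

**Theorem 7.** *Assume that $f=\Omega(\log n)$ and that two of the $\alpha_k$ are equal.*

*(a) If $M=o(n/f)$, the optimal expected error over all algorithms tends to $1-\alpha^*>0$.*

*(b) An asymptotically accurate strictly online algorithm exists if and only if $M=\omega(n/f)$.*

*(c) If $(\log n)/f\le\epsilon=o(1)$, the least memory with which a strictly online algorithm achieves $\mathbb E\varepsilon\le\epsilon$ is*
$$(1+o(1))\,\frac{n}{\Lambda f}\,\log_2\frac1\epsilon.$$

If a few decisions are postponed, all labels can be recovered with less memory than [19] uses to recover most of them.

**Corollary 8.** *If $f\gg\log n$, a one-pass algorithm with $O(n\log n/f)$ bits achieves $\varepsilon=0$ with probability tending to 1.*

**Remark 9.** Theorem 6 also holds, with an extra term $O(M/n)$, for a uniformly random partition with fixed sizes $\alpha_kn$. Training involves the labels of $k=O(T+M)$ nodes, whose law is within total variation distance $Kk/n$ of the independent one [5]. The rest of the analysis is conditional on $\sigma$.

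## 5 Conclusion

For $\log n\lesssim f\le n^{1-\eta}$, the memory threshold for community detection from streamed columns is $n/f$. For strictly online algorithms, each halving of the error costs asymptotically $n/(\Lambda f)$ further bits, down to error $(\log n)/f$. Two questions remain open. When $f=o(\log n)$, our bounds differ by a factor $(\log n)/f$. For algorithms that postpone decisions, we have located the threshold but have not found the optimal error at or above it.

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
2. R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory*, 1986.
3. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
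4. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
5. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.
6. V. Feldman, G. Kornowski and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
7. S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
8. U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inform. Theory*, 2019.
9. P. Holland, K. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.
10. M. Kapralov, S. Khanna and M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.
11. C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017. arXiv:1506.00669.
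12. J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.
13. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
14. E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. arXiv:1108.1210.
15. C. Nair. Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*, 2014.
16. S. Neumann and P. Miettinen. Biclustering and Boolean matrix factorization in data streams. arXiv:2012.03138, 2020.
17. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
18. Y. Wu et al. Streaming belief propagation for community detection. *NeurIPS*, 2021.
19. S.-Y. Yun, M. Lelarge and A. Proutiere. Streaming, memory limited algorithms for community detection. *NIPS*, 2014. arXiv:1411.1279.
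20. S.-Y. Yun and A. Proutiere. Community detection via random and adaptive sampling. *COLT*, 2014.

## A Algorithms

The seeds are clustered by a standard spectral method, arranged to use little space. Put $d_1=2a^2d$.

> **Algorithm 4 (Seed clustering).**
>
> 1. If the seed graph ever exceeds $d_1s$ edges, abandon it and return arbitrary labels.
> 2. Delete all edges at nodes of degree above $20d_1$. Let $\tilde A$ be the resulting adjacency matrix, and $\tilde\Pi$ the projector on its $K$ leading eigenvectors.
> 3. Let $B_u$ be the set of $w$ for which $\tilde\Pi_{uw}$, computed to accuracy $1/(4s)$, is at least $1/(2s)$. Recompute $B_u$ whenever it is needed.
> 4. Each tuple of seeds $(u_1,\dots,u_K)$ defines a labelling: $w$ gets the first $i$ with $w\in B_{u_i}$, or 1 if there is none. Keep the labelling with the fewest pairs $(u,w)$ on which "same label" and "$w\in B_u$" disagree.
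> 5. Rename the labels in increasing order of class size.

## B Proofs

We often use the variational inequality
$$\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F.\tag{1}$$
With $F=-1_E$, it gives
$$P(E)\ge\tfrac12Q(E)-D(P\|Q).\tag{2}$$
A random set *of density $\tau$* contains each node independently with probability $\tau$, independently of the variables already defined.

### B.1 Proof of Proposition 1

We first show that for $x,y>0$ and all $\theta$,
$$\theta x+(1-\theta)y-x^\theta y^{1-\theta}\le\frac{(x-y)^2}{8\sqrt{xy}}.\tag{3}$$
Write $x=ge^u$ and $y=ge^{-u}$ with $u\neq0$. Put $z=(2\theta-1)u$ and $r=\sinh(u)/u\in[1,\cosh u]$. The left side of (3) equals $g(\cosh u+rz-e^z)$, and
$$rz-e^z\le r\log r-r\le-1+(r-1)^2/2.$$
So it is at most $g[\cosh u-1+(\cosh u-1)^2/2]=g\sinh^2(u)/2$, which is the right side.

The design made of the $K$ point masses shows that $\Lambda>0$. If the $\alpha_k$ are distinct, the design $(w,\alpha)$ has cost zero, and letting $w\to\infty$ gives $\Lambda=\infty$. If $\alpha_k=\alpha_\ell$, then (3) and Pinsker's inequality give
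$$\mathrm{CH}_{k\ell}\le C\sum_jw_j(\mu_j(k)-\mu_j(\ell))^2\le C\sum_jw_jD(\mu_j\|\alpha).$$

For the last claim, write $\mu=(\frac{1+t}2,\frac{1-t}2)$. Then $D(\mu\|\alpha)\ge\frac{t^2}2(1+\frac{t^2}6)$. Since $(a-b)/(a+b)\le1/2$, the right side of (3) at $(\lambda_1(\mu),\lambda_2(\mu))$ is at most
$$\frac{t^2(a-b)^2}{4(a+b)}\Big(1-\frac{t^2}4\Big)^{-1/2}.$$
We have $(1-t^2/4)^{-1/2}\le1+t^2/6$ for $|t|\le1$, by convexity in $t^2$ and a check of the endpoints. Hence $\Lambda\le(a-b)^2/(2(a+b))$. One-point designs with $\theta=1/2$ and $t\to0$ approach this value. ∎

### B.2 Proof of Theorem 2

**Preliminaries.** Let $B_\tau$ have density $\tau$, and put $\phi(\tau)=\mathbb E\,I(Z;\sigma_{B_\tau})$, where the expectation is over $B_\tau$. Differentiating this polynomial gives
$$\phi'(\tau)=\sum_u\mathbb E\,I(Z;\sigma_u\mid\sigma_{B_\tau\setminus\{u\}}).$$
The labels are independent, so $I(Z;\sigma_u\mid\sigma_B)=H(\sigma_u)-H(\sigma_u\mid Z,\sigma_B)$ increases with $B\not\ni u$. Thus $\phi'$ is nonnegative and nondecreasing. Since $0\le\phi\le h$,
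$$\phi'(\tau)\le h/(1-\tau).\tag{4}$$

Put $r=10a^2\rho/b$. For a law $\mu$ of a label vector, with marginals $\mu_u$, define
$$I_\mu=\sum_uD(\mu_u\|\alpha),\qquad \mathrm{TC}_\mu=\mathbb E\,D\Big(\mu_{B'}\,\Big\|\bigotimes_{u\in B'}\mu_u\Big),$$
where $B'$ has density $r$. The following lemma is proved in B.3.

**Lemma 10.** *Let $\rho\le\rho'\le2\rho$. Let $\sigma\sim\mu$ and $\kappa\sim\alpha$ be independent, and let the $X_u\sim\mathrm{Ber}(\rho'\lambda_{\kappa\sigma_u})$ be conditionally independent. Every estimator of $\kappa$ from $X$ errs with probability at least*
$$\exp\Big(-\Lambda\rho'I_\mu-C\big(1+\sqrt{\rho I_\mu}+\rho^2I_\mu+\mathrm{TC}_\mu\big)\Big).$$

**Step 1: reveal a few labels.** Let $J=\lfloor r^{-1/2}\rfloor$. By (4), $\phi'(Jr)\le2h$. So some $\tau\in\{0,r,\dots,(J-1)r\}$ satisfies $\phi'(\tau+r)-\phi'(\tau)\le2h/J$.

Let $B=B_\tau$ and $Z'=(Z,B,\sigma_B)$, and let $\mu$ be the law of $\sigma_{B^c}$ given $Z'$. Then
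$$\mathbb EI_\mu=(1-\tau)\phi'(\tau)\le h.$$
Moreover $\mathrm{TC}_\mu=\mathbb E_{B'} D(\mu_{B'}\|\alpha^{\otimes B'})-rI_\mu$, and $B\cup B'$ has density $\tau+r(1-\tau)$. Therefore
$$\mathbb E\,\mathrm{TC}_\mu=\phi(\tau+r(1-\tau))-\phi(\tau)-r(1-\tau)\phi'(\tau)\le\frac{2rh}J\le Ch\rho^{3/2}.$$

**Step 2: place the revealed labels among non-neighbours.** Put $\rho'=\rho/(1-\tau)\le\rho+C\rho^{3/2}$. Generate the column by setting $X_u=0$ on $B$ and drawing $X_u\sim\mathrm{Ber}(\rho'\lambda_{\kappa\sigma_u})$ independently off $B$. After averaging over $B$, the tuple $(Z,\sigma,\kappa,X)$ has exactly the law of Problem 1.

Given $Z'$, Lemma 10 applies. Average its bound over $Z'$, using Jensen's inequality for the exponential and for the square root. Step 1 then gives the theorem. ∎

### B.3 Proof of Lemma 10

**Step 1: an intermediate law.** Apply the definition of $\Lambda$ to multiples of the design $(1,\mu_u)_u$. This gives $k\ne\ell$ with $\mathrm{CH}_{k\ell}\le\Lambda I_\mu$. Put $x_u=\rho'\lambda_k(\mu_u)$ and $y_u=\rho'\lambda_\ell(\mu_u)$. Taking $\theta=1/2$ in $\mathrm{CH}_{k\ell}$ shows that
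$$\sum_u(x_u-y_u)^2\le C\rho^2I_\mu.\tag{5}$$

The function maximized in $\mathrm{CH}_{k\ell}$ is concave and vanishes at 0 and 1, so it has a maximizer $\theta\in(0,1)$. Let $z_u=x_u^\theta y_u^{1-\theta}$. Stationarity reads $\sum_uz_u\log(x_u/y_u)=\sum_u(x_u-y_u)$. Hence
$$\sum_u\Big(z_u\log\frac{z_u}{x_u}-z_u+x_u\Big)=\sum_u\Big(z_u\log\frac{z_u}{y_u}-z_u+y_u\Big)=\rho'\,\mathrm{CH}_{k\ell}.$$

Let $Q=\bigotimes_u\mathrm{Ber}(z_u)$. One of the events $\{\hat\kappa\ne k\}$ and $\{\hat\kappa\ne\ell\}$ has $Q$-probability at least $1/2$. By symmetry, suppose it is the first. Let $P$ be the law of $X$ given $\kappa=k$, and let $\bar P=\bigotimes_u\mathrm{Ber}(x_u)$.

The inequality $(1-z)\log\frac{1-z}{1-x}\le x-z+\frac{(x-z)^2}{1-x}$ and (5) give $D(Q\|\bar P)\le\Lambda\rho'I_\mu+C\rho^2I_\mu$. Under $Q$, the variance of $\log(Q/\bar P)$ is at most $C\sum_u(x_u-y_u)^2/\rho\le C\rho I_\mu$. By Chebyshev's inequality, with $Q$-probability at least $7/8$,
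$$\log(\bar P/Q)\ge-\Lambda\rho'I_\mu-C\rho^2I_\mu-C\sqrt{\rho I_\mu}.\tag{6}$$

**Step 2: smoothing.** It remains to bound $G=P/\bar P$ from below. For a binary vector $\omega$ we have $G(\omega)=\mathbb E_\mu\prod_ug_u(\sigma_u,\omega_u)$, where
$$g_u(i,\omega_u)=1+\psi_u(i)(\omega_u-x_u),\qquad\psi_u(i)=\frac{\rho'\lambda_{ki}-x_u}{x_u(1-x_u)}.$$
Note that $\mathbb E_{\mu_u}\psi_u=0$, $|\psi_u|\le2a/b$ and $g_u\ge b/(2a)$.

Take a constant $\beta\in(0,1/3)$, put $\vartheta=(1-\beta)/(1+\beta)$, and define
$$\tilde g_u=1+\vartheta^{-1}\psi_u(i)(\omega_u-z_u),\qquad g_u^*=\tilde g_u+\psi_u(i)(z_u-x_u).$$
For $\beta$ small enough and $n$ large, both functions are at least $b/(4a)$. Let $G^*=\mathbb E_\mu\prod_ug_u^*$.

Let $\mathcal T$ be the operator that keeps each coordinate with probability $\vartheta$ and otherwise resamples it from $Q$. Then $\mathcal Tg_u^*=g_u$, and so $\mathcal TG^*=G$.

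Reverse hypercontractivity [14, Corollary 1.11] states that, on any finite product probability space, $\|\mathcal TF\|_{r_2}\ge\|F\|_{r_1}$ for positive $F$, provided $r_2<r_1<1$ and $\vartheta\le(1-r_1)/(1-r_2)$. With norms taken under $Q$, it gives
$$\|G\|_{-\beta}\ge\|G^*\|_\beta.\tag{7}$$

**Step 3: a lower bound on $\|G^*\|_\beta$.** Define the probability law
$$\nu(\sigma,\omega)=\mu(\sigma)Q(\omega)\prod_u\tilde g_u(\sigma_u,\omega_u).$$
Since $z_u\tilde g_u(i,1)\le r$, we can generate $\omega$ from $(B',\sigma_{B'})$. Set $\omega_u=0$ off $B'$, and set $\omega_u=1$ with probability $z_u\tilde g_u(\sigma_u,1)/r$ on $B'$. Applied to $\bigotimes_u\mu_u$, the same channel produces $Q$, because $\psi_u$ is centred. By data processing, the marginal $\nu_\omega$ satisfies $D(\nu_\omega\|Q)\le\mathrm{TC}_\mu$.

Write $g_u^*/\tilde g_u=1+\xi_u$. Then $\mathbb E_\nu\xi_u=(z_u-x_u)\mathbb E_{\mu_u}\psi_u=0$, and $|\xi_u|\le C|x_u-y_u|\le1/2$. Also
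$$G^*(\omega)=\frac{\nu_\omega(\omega)}{Q(\omega)}\,\mathbb E_\nu\Big[\prod_u(1+\xi_u)\,\Big|\,\omega\Big].$$
Jensen's inequality, the bound $\log(1+\xi)\ge\xi-\xi^2$ and (5) give $\mathbb E_\nu\log G^*\ge-C\rho^2I_\mu$. By (1) with $F=\beta\log G^*$,
$$\log\|G^*\|_\beta\ge-C\rho^2I_\mu-\mathrm{TC}_\mu/\beta.$$

**Step 4.** Combine this with (7) and apply Markov's inequality to $G^{-\beta}$. With $Q$-probability at least $7/8$,
$$\log G\ge-C(1+\rho^2I_\mu+\mathrm{TC}_\mu).\tag{8}$$
So (6), (8) and $\hat\kappa\ne k$ hold together on a set of $Q$-probability at least $1/4$. Sum $P=G\cdot(\bar P/Q)\cdot Q$ over this set and multiply by $\alpha_k$. ∎

### B.4 Proof of Theorem 3

The pointers take
$$\sum_j\lfloor w_jh/m\rfloor\,\ell_j\le M\big(\text{cost}+O(m^{-1}\log m)\big)$$
bits. For large $m$ this is at most $(1-\zeta)M$, with $\zeta=(1-\text{cost})/2$. For fixed $m$, the pool has $\Theta(M)$ nodes.

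By the method of types, the true labels of a group have empirical distribution $\mu_j$ with probability at least $(m+1)^{-K}e^{-mD(\mu_j\|\alpha)}$. So a block of kind $j$ lacks such a group with probability at most $e^{-m}$. By Hoeffding's inequality, outside an event of probability $Ce^{-cM}$, at most a fraction $2e^{-m}$ of the blocks of each kind lack one.

At most $\delta|R|$ further blocks contain a wrong estimate. In every other block, the selected group has true distribution $\mu_j$. Hence, for all $i$ and $j$,
$$\Big|\,|\{u\in Y_j:\sigma_u=i\}|-w_j\mu_j(i)h\Big|\le2e^{-m}w_jh+m\delta|R|+m\le\xi h.$$
Here $\xi$ can be made any positive constant by taking $m$ large, then $\delta$ small, then $M\ge C$.

For a new node with label $k$, the $e_j$ are independent sums of independent Bernoulli variables, with means $h\rho(w_j\lambda_k(\mu_j)+O(\xi))$. They satisfy $\mathbb Ee^{te_j}\le\exp((e^t-1)\mathbb Ee_j)$. With $\theta$ the maximizer in $\mathrm{CH}_{k\ell}$, we get
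$$\mathbb P(\mathrm{score}_\ell\ge\mathrm{score}_k)\le\mathbb E\,e^{(1-\theta)(\mathrm{score}_\ell-\mathrm{score}_k)}\le e^{-h\rho(\mathrm{CH}_{k\ell}-O(\xi))}.$$
Rounding the constants in the scores to precision $\xi$ changes only the $O(\xi)$ term. Take $\xi$ small and sum over $\ell$. ∎

### B.5 Proof of Theorem 4

**Preliminaries.** Let $P_{k,\sigma}=\bigotimes_{u\le N}\mathrm{Ber}(\rho\lambda_{k\sigma_u})$ and $Q_k=\mathrm{Ber}(\rho\lambda_k(\alpha))^{\otimes N}$. Note that $Q_k$ depends on $k$ only through $\alpha_k$. The following lemma is proved in B.6.

**Lemma 11.** *For every $k$ and every joint law $\tilde P$ of $(\sigma,X)$,*
$$D(\tilde P_X\|Q_k)\le2\,\tilde{\mathbb E}\,D(\tilde P_{X|\sigma}\|P_{k,\sigma})+C\rho\,D(\tilde P_\sigma\|\alpha^{\otimes N}).$$

We may assume $M\rho\le1$. Condition on the random bits and the arrival order, and rename the nodes so that $v_t=t$. Let $\pi$ attain the minimum in the definition of $\varepsilon$. Cut the stream into at most $2n/\Delta$ windows of length at most $\Delta=\lceil\sqrt{M/\rho}\,\rceil$. Note that $M\le\Delta$.

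Fix a window $W=\{t_0+1,\dots,t_1\}$ and introduce the following notation.

- $Z=(S_{t_0},S_{t_1},\pi)$. Its entropy is at most $CM$.
- $O=L_{t_1}\setminus L_{t_0}$ is the set of nodes labelled in the window. It is a function of $Z$.
- $A_W$ is the $W\times W$ submatrix, and $X_t$ is column $t$ restricted to $W^c$.
- $\tilde S_t$ consists of $S_t$ and the labels written for nodes of $O$ during $(t_0,t]$.
- $Y=(Z,A_W,\sigma_{W\cup O})$.

**Step 1: a reference stream.** Let $P$ be the true law, and define $Q$ as follows. Draw $Z$ from its true law. Given $Z$, draw independent labels with law $\alpha$ on $W\cup O$, and independent $\mathrm{Ber}(p)$ edges for $A_W$. Then draw the $X_t\sim Q_{\sigma_t}$ independently, and run the algorithm from $S_{t_0}$.

Undefined transitions are completed in a fixed way, and only the first label written for a node of $O$ is recorded. Under both laws, $\tilde S_t$ is the same function of $(Z,A_W,\tilde S_{t-1},X_t)$.

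By the chain rule and data processing,
$$D_W:=D(P_{Y,\tilde S_{t_1}}\|Q_{Y,\tilde S_{t_1}})\le D(P_Y\|Q_Y)+\sum_{t\in W}\mathbb E\,D(P_{X_t|Y,\tilde S_{t-1}}\|Q_{\sigma_t}).$$
Adding the remaining labels to $Y$ shows that
$$D(P_Y\|Q_Y)\le I(Z;\sigma,A_W)+\Delta^2D(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le C(M+\Delta^2\rho).$$

Apply Lemma 11 to $(\sigma_{W^c},X_t)$ given $(Y,\tilde S_{t-1})$. The term with index $t$ is then at most
$$2I(X_t;Z,\tilde S_{t-1}\mid\sigma,A_W)+C\rho\,I(\sigma_{W^c};Y,\tilde S_{t-1}).$$

For the first information, the $X_t$ are independent given $(\sigma,A_W)$. Also, $\tilde S_{t-1}$ is a function of $Z$, $A_W$ and the earlier columns $X_{<t}$ of the window. So this information is at most $I(X_t;Z\mid\sigma,A_W,X_{<t})$, and its sum over $t$ is at most $H(Z)\le CM$.

For the second, $\sigma_{W^c}$ is independent of $(\sigma_W,A_W)$. So this information is at most $H(Z,\sigma_O,\tilde S_{t-1})\le C(M+\mathbb E|O|)$.

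Altogether $D_W\le CM+C\Delta\rho(\Delta+\mathbb E|O|)$. The sets $O$ partition $V$, so
$$\sum_WD_W\le Cn(M/\Delta+\Delta\rho)\le Cn\sqrt{M\rho}.\tag{9}$$

**Step 2: counting correct labels.** Let
$$\Xi=\sum_{v\in O}\big(1\{\pi(\hat\sigma_v)=\sigma_v\}-1/m_{\sigma_v}\big),$$
where a missing label counts as wrong. Under $Q$, condition on $Z$, $A_W$, the $X_t$, and the numbers $\alpha_{\sigma_v}$ for $v\in W\cup O$. The outputs are then fixed, while the $\sigma_v$ are independent and uniform on $m_{\sigma_v}$ values.

For $\theta>0$, Hoeffding's lemma gives $\mathbb E_Q\exp(\theta\Xi-\theta^2|O|/8)\le1$. By (1), $\mathbb E_P\Xi\le D_W/\theta+\theta\,\mathbb E|O|/8$. Summing over windows and using (9),
$$1-\mathbb E\varepsilon-\alpha^*\le C\sqrt{M\rho}/\theta+\theta/8.$$
Take $\theta=(M\rho)^{1/4}$. ∎

### B.6 Proof of Lemma 11

Let $\bar p=\rho\lambda_k(\alpha)$ and $r=1+\bar p(1-\bar p)/p^2\ge c/\rho$. Put $\mathsf K\varphi(\sigma)=\mathbb E_{P_{k,\sigma}}\varphi$. We claim that
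$$\|\mathsf K\varphi\|_{L^r(\alpha^{\otimes N})}\le\|\varphi\|_{L^2(Q_k)}.$$

For $N=1$, write $\varphi=x+y(X-\bar p)$. Then $\mathsf K\varphi=x+y\xi$, where $\xi$ is centred and $|\xi|\le p$. Let $\chi$ be a uniform sign. Convexity and Bonami's two-point inequality [4] give
$$\|x+y\xi\|_r\le\|x+yp\chi\|_r\le\sqrt{x^2+(r-1)y^2p^2}=\|\varphi\|_2.$$
Since $r\ge2$, the claim extends to all $N$ by the usual induction with Minkowski's inequality.

Now take $\varphi=(\tilde P_X/Q_k)^{1/2}$, so that $\|\varphi\|_2=1$. Applying (1) given $\sigma$,
$$\tfrac12D(\tilde P_X\|Q_k)=\tilde{\mathbb E}\log\varphi\le\tilde{\mathbb E}\,D(\tilde P_{X|\sigma}\|P_{k,\sigma})+\tilde{\mathbb E}\log\mathsf K\varphi.$$
By (1) and the claim, $r\,\tilde{\mathbb E}\log\mathsf K\varphi\le D(\tilde P_\sigma\|\alpha^{\otimes N})$. ∎

### B.7 Proof of Theorem 5

Fix the random bits, and let $\pi$ attain the minimum in the definition of $\varepsilon$. Fix $t\le n/2$. Put $U=(v_1,\dots,v_{t-1})$, $Z=(S_{t-1},\pi)$ and $h=M\log2+\log K!$.

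The event $E_t$ that the arriving node is misclassified depends only on $Z$ and on that node's name, column and label. Unlike in Problem 1, $Z$ may be correlated with all three. Starting from the true law $P_0$, we remove these dependences one at a time.

**Step 1: the name.** Under $P_1$, replace $v_t$ by a fresh uniform node $v\notin U$, with its own column and label. The state $S_{t-1}$ is a function of $(U,A)$, so
$$D(P_0\|P_1)=\iota_t:=I(\pi;v_t\mid U,\sigma,A).$$
By the chain rule, $\sum_t\iota_t\le\log K!$.

**Step 2: the column.** Under $P_2$, also replace $A_v$ by a copy $X$ drawn afresh given $\sigma$. Given $(U,\sigma)$, the edges are independent and each belongs to two columns. Shearer's inequality therefore gives $\sum_vI(Z;A_v\mid\sigma)\le2h$ for each value of $U$. Since $v$ is uniform on at least $n/2$ nodes, the laws of $(U,v,Z,\sigma,X)$ satisfy $D(P_1\|P_2)\le4h/n$.

**Step 3: the label.** Generate $X$ by drawing $B\subset V\setminus\{v\}$ of density $p$ and keeping each $u\in B$ with probability $\lambda_{\sigma_v\sigma_u}/a$. Under $P_3$, replace $\sigma_v$ by an independent $\kappa\sim\alpha$, both in this rule and in $E_t$.

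Compare the joint laws of $(U,v,Z,B,\sigma_B,X)$ and the label. Their relative entropy is the average of $I(Z;\sigma_v\mid\sigma_B)$ over $(U,v,B)$. By (4), applied given $U$ with $\tau=p$, we get $D(P_2\|P_3)\le4h/n$.

**Step 4.** Under $P_3$ and given $(U,v)$, we are in Problem 1 with $N=n-1$. Let $\epsilon_0$ be the bound of Theorem 2. Three uses of (2) give
$$P_0(E_t)\ge\epsilon_0/8-\iota_t-8h/n.$$
Summing over $t\le n/2$ yields $\mathbb E\varepsilon\ge c\,\epsilon_0-CM/n$.

If $M\rho^2\le1$, then $h\rho^{3/2}\le C\sqrt{h\rho}$ and the theorem follows. Otherwise $M\rho\ge n^\eta$, and the claimed bound is negative. ∎

### B.8 Proof of Theorem 6

**Preliminaries.** We have $M\ge1/\rho\ge n^\eta$, $s\ge n^{\eta/2}$ and $s\rho\le\gamma$. Training needs at most
$$T_0=CT\le C\Big(\frac{\log n}{M\rho^2}+\frac1\rho\Big)$$
outer columns. We may assume $T_0\le n/2$, since otherwise the error bound is trivial. At least half of the columns are outer. Given the arrival order and $\sigma_{R_0\cup R}$, their restrictions to $R_0\cup R$ are independent and identically distributed.

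We use [11, Theorem 2.1]. Consider a graph on $s$ nodes with independent edges and adjacency matrix $A'$, and let $\bar d=s\max_{u,w}\mathbb EA'_{uw}$. For $r\ge1$, the following holds with probability at least $1-s^{-r}$. If the edges at any set of at most $10s/\bar d$ nodes are deleted, and the resulting graph $\tilde A$ has maximum degree $d'$, then
$$\|\tilde A-\mathbb EA'\|\le Cr^{3/2}\big(\sqrt{\bar d}+\sqrt{d'}\big).$$

We take $\gamma\le1/d^2$. In Steps 1–3, constants do not depend on $d$ or $\gamma$.

**Step 1: the seeds.** Except with probability $O(1/n)$, the number $s_k$ of seeds with label $k$ satisfies $|s_k/s-\alpha_k|\le1/d$ for all $k$. Condition on such seed labels. The cutoff at $2T$ matters with probability $O(1/n)$, so we may ignore it.

An outer column has seed neighbourhood exactly $\{u,w\}$ with probability $\rho^2\Gamma_{\sigma_u\sigma_w}(1+O(\gamma))$. By Poisson splitting, the seed graph has independent edges, with probabilities
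$$\frac ds\big(\Gamma_{\sigma_u\sigma_w}+O(\gamma)\big)\le\frac{d_1}s.$$

Except with probability $O(1/n)$, it has at most $d_1s$ edges. Next let $k_0=\lfloor s/d_1\rfloor$. A set of $k_0$ nodes of degree above $20d_1$ meets more than $10k_0d_1$ edges, while the mean is at most $k_0d_1$. By Chernoff's bound, such a set exists with probability at most $\binom s{k_0}e^{-10k_0d_1}=O(1/n)$.

Let $\bar A=(d/s)(\Gamma_{\sigma_u\sigma_w})_{u,w}$. The quoted theorem with $r=2/\eta$ gives $\|\tilde A-\bar A\|=O(\sqrt d)$, except with probability $O(1/n)$.

The matrix $\Gamma=\lambda\,\mathrm{diag}(\alpha)\,\lambda$ is positive definite. So $\bar A$ has rank $K$, and its nonzero eigenvalues are at least $cd$. The projector on its range is $\Pi_{uw}=1\{\sigma_u=\sigma_w\}/s_{\sigma_u}$. The Davis–Kahan theorem gives $\|\tilde\Pi-\Pi\|_F^2=O(1/d)$.

Each pair on which "$w\in B_u$" and "$\sigma_u=\sigma_w$" disagree contributes at least $1/(16s^2)$ to this squared norm. So there are $O(s^2/d)$ such pairs. Each cluster therefore contains a node $u$ for which $B_u$ differs from that cluster in $O(s/d)$ nodes. The labelling defined by these $K$ nodes has $O(s^2/d)$ disagreements in Algorithm 4. Hence the selected labelling disagrees with the true partition on $O(s^2/d)$ pairs.

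In each cluster, a node that does not carry the most frequent estimated label lies in $\Omega(s)$ of these pairs. So there are $O(s/d)$ such nodes. Two clusters with the same most frequent label would give $\Omega(s^2)$ such pairs, which is impossible for large $d$.

The seed labels thus have $O(s/d)$ errors, up to a permutation. After sorting by size, and for large $d$, this permutation preserves $\alpha$. It is independent of the labels of the pool and of the later outer nodes, and the model is invariant under it. We may therefore take it to be the identity.

**Step 2: the pool.** Among the $T$ columns of a batch, let $n_{jk}$ count those with true label $j$ and exactly one seed neighbour, of estimated label $k$. This variable is binomial, with mean
$$\frac d\rho\big(\alpha_j\alpha_k\lambda_{jk}+O(1/d)\big).$$
Since $1/\rho\ge n^\eta$, Chernoff's bound shows that the $n_{jk}$ themselves have this form in all batches, except with probability $O(1/n)$.

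Condition on all labels and on the seed rows of the outer columns. The vectors $(F_{uk})_k$, for $u\in R$, are then independent. Before capping, $F_{uk}$ has variance $O(d)$ and mean
$$\rho\sum_jn_{jk}\lambda_{j\sigma_u}=d\,\alpha_k\Gamma_{k\sigma_u}+O(1).$$
The profiles $(\alpha_k\Gamma_{ki})_k$ are distinct for distinct $i$, and their entries are at most $a^2$. By Chebyshev's inequality, $\tilde\sigma_u\ne\sigma_u$ with probability $O(1/d)$, which is at most $\delta/2$ for large $d$. By Hoeffding's inequality, $\tilde\sigma$ has at most $\delta|R|$ errors, except with probability $O(1/n)$.

**Step 3: space and time.** Let $W=(\tilde A/(20d_1))^2$. Its eigenvalues lie in $[0,1]$. On the event of Step 1, $K$ of them exceed a constant $c_0$, and the others are $O(1/d)\le c_0/8$. With $i=\lceil\log_2s\rceil$ and $j=\lceil3c_0^{-i}\log s\rceil$,
$$\big\|I-(I-W^i)^j-\tilde\Pi\big\|\le\max\{s^{-3},\,j(c_0/8)^i\}\le s^{-2}.$$
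A column of $\tilde\Pi$ can thus be approximated by polynomially many matrix–vector products, keeping a bounded number of vectors. The maps involved are contractions, so rounding errors at most add up, and $O(\log n)$ bits per coordinate suffice.

Algorithm 4 therefore runs in polynomial time with $O(ds\log n)=O(d\gamma M)$ bits. A batch needs $O(\gamma M\log d)$ bits, and all other counters need $O(\log n)$. For small $\gamma$, these fit in the $\zeta M$ bits left free by the pointers.

**Step 4: the error.** The order is uniform and at least half of the columns are outer. So the expected number of arrivals during training is at most $2T_0$.

For a later node $v$, training has used none of the entries $A_{uv}$ with $u\in R$. Given $\sigma$ and the training data, these entries have their original law, and Theorem 3 applies. If $v\in R$, the zero diagonal changes one mean by at most $p$, which the $O(\xi)$ term in B.4 absorbs. Hence
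$$\mathbb E\varepsilon\le K2^{-\Lambda'M_1\rho}+2T_0/n+O(1/n).$$
If $M_1<M$, the first term is $O(e^{-cf})=O(1/f)$. The stated bound follows. ∎

### B.9 Proof of Theorem 7

Part (a) follows from Theorem 4 and the degree rule.

In (b), sufficiency follows from Theorem 6, because $n\log n/f^2=O(n/f)$. Conversely, if $M\rho$ is bounded along a subsequence, then $M/n\to0$ along it, and Theorem 5 keeps the error away from zero.

For (c), let $M_0=\log_2(1/\epsilon)/(\Lambda\rho)$ and fix $\xi\in(0,1)$. With $M=\lceil(1+\xi)M_0\rceil$ and $\Lambda'$ close to $\Lambda$, every term in Theorem 6 is $o(\epsilon)$. With $M=\lfloor(1-\xi)M_0\rfloor$, we have $M/n=O((\log n)/f)=O(\epsilon)$. Theorem 5 then gives $\mathbb E\varepsilon\ge\epsilon^{1-\xi+o(1)}-O(\epsilon)>\epsilon$. ∎

### B.10 Proof of Corollary 8

Run Algorithm 3 with $M=\lceil2\log_2n/(\Lambda'\rho)\rceil=o(n)$. Then $T_0=O(1/\rho)$, and with high probability training ends within $3T_0$ arrivals. Postpone the decisions for these nodes and store their names. By B.8 and a union bound, all later nodes are labelled correctly with high probability.

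For each postponed node, count its neighbours among the later nodes of each output label. At the end, give it the label with the largest fraction of neighbours. The names and counters take $O(\log n/\rho)$ bits.

When the later labels are correct, these counts equal the counts taken with the true labels. With high probability, each label is carried by $\Theta(n)$ later nodes. Given $\sigma$, the order and the random bits, the true counts are then binomial with means $\Theta(f)\gg\log n$. Chernoff's bound and a union bound show that all postponed nodes are labelled correctly with high probability. ∎
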